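# Two Steps Are Enough: Optimal Expressiveness of Discrete Diffusion on Finite Symmetric Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete diffusion models on the symmetric group $S_n$ generate a permutation by applying Plackett-Luce (PL) or generalized Plackett-Luce (GPL) transitions to uniform noise. Zhang, Yang and Liao proved that GPL transitions can produce every distribution over $S_n$. However, their construction takes $3n!/2+1$ steps and uses infinite scores. In this paper, we show that two steps suffice, which is optimal for every $n\ge4$. For targets with full support, two steps of the ordinary PL distribution with finite scores are already exact, and our bound on the scores has the optimal leading term. From an arbitrary initial distribution, the optimal number of steps is three for $n\ge9$. Finally, we determine the worst-case total variation error of a single step: it is $\Theta(1)$ for PL and $\Theta(n^{-2})$ for GPL.

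## 1 Introduction

Distributions over permutations arise in ranking, matching and routing. *SymmetricDiffusers* (Zhang et al., 2025) learns such a distribution through a reverse diffusion process. The process starts from a uniformly random ordering. At each step, a network reads the current ordering and outputs the scores of a PL or GPL distribution, from which the next ordering is drawn. The main theorem of that work states that, with GPL transitions, the process can represent any distribution over $S_n$.

However, the theorem is far from the regime in which the model is used. First, its proof takes $3n!/2+1$ steps, whereas the reported denoising schedules have between two and five steps in the main experiments. Second, it needs scores equal to $-\infty$. Third, it leaves open whether the $n^2$ scores of GPL are needed, or whether the $n$ scores of PL would do.

In this work, we settle these three points. We prove that two GPL steps turn uniform noise into any target, and that two PL steps with finite scores do so for any target with full support. An arbitrary initial distribution costs one more step. We prove matching lower bounds on both step counts and on the size of the scores. We then study a single step, where the two families separate. The worst-case error of PL stays above a constant, while that of GPL has order exactly $n^{-2}$. The lower bound for GPL is the most technical part of the paper. It rests on a product bound for GPL probabilities, which removes the logarithmic loss of a standard covering argument.

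## 2 Related Works

**Expressiveness of Models on Permutations.** The closest result is the theorem of Zhang et al. (2025) described above. We reuse their partition of $S_n$ into pairs that differ in the last two entries, and their observation that GPL contains every distribution on such a pair. Severo et al. (2025) represent arbitrary distributions with $n$ network evaluations, using Lehmer codes, Fisher-Yates draws or insertion vectors. The same chain-rule idea, fixing one position per step, gives $n-1$ GPL steps. Batorski and Swoboda (2026) show that mixtures of $n!$ PL distributions with *free* mixture weights are dense. One reverse step is a mixture of $n!$ components with *equal* weights, and we show that such mixtures are not dense for $n\ge 4$.

**Universality of Stochastic Networks.** Sutskever and Hinton (2008) proved the universality of deep narrow belief networks by moving probability mass to one state at a time. Le Roux and Bengio (2010) and Montúfar and Ay (2011) reduced the depth by performing several moves in each layer. Smirnov (2026) used Brouwer's fixed-point theorem to turn the approximation of Sutskever and Hinton into an exact representation with finite parameters. We use Brouwer's theorem for the same purpose.

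**Sampling and Covering.** Our two-step construction implements the alias method of Walker (1977) inside $S_n$. Our one-step upper bound uses the Turán systems of Pikhurko (2025). The lower bound uses the Gumbel-max representation of Luce's choice rule (Yellott, 1977), together with an exchange argument of the kind Chow (1961) used for threshold functions.

## 3 The Number of Reverse Steps on Finite Symmetric Groups

We begin with notation. Let $n\ge2$, $[n]=\{1,\dots,n\}$ and $N=n!$. We view $\pi\in S_n$ as the list of items $\pi(1),\dots,\pi(n)$. We write $u$ for the uniform distribution, $\delta_\pi$ for a point mass, and $D_{\mathrm{TV}}(p,q)=\frac12\|p-q\|_1$. Logarithms are natural.

Given scores $s_{ij}\in\mathbb R$ and weights $w_{ij}=e^{s_{ij}}$, the GPL distribution is
$$
\mu_s(\pi)=\prod_{i=1}^n\frac{w_{i,\pi(i)}}{\sum_{l\ge i}w_{i,\pi(l)}} .
$$
Thus stage $i$ picks an unused item $j$ with probability proportional to $w_{ij}$. The PL distribution is the case $s_{ij}=s_j$, and its *spread* is $\max_j s_j-\min_j s_j$. Let $\mathcal P\subseteq\mathcal G$ be the PL and GPL families with finite scores, and let $\overline{\mathcal P},\overline{\mathcal G}$ be their closures. Every well-defined GPL distribution with some scores equal to $-\infty$ lies in $\overline{\mathcal G}$.

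A reverse step at state $x$ draws $\sigma$ and moves to $x\circ\sigma$. As in the theorem of Zhang et al. (2025), the scores may depend arbitrarily on the state and the time. Left multiplication by $x$ only relabels the items, so it preserves each of the four families. A *step* from a family $\mathcal F$ is therefore a stochastic matrix $K$ on $S_n$ whose rows all lie in $\mathcal F$. Starting from $q$, the output of $k$ steps has law $qK_1\cdots K_k$.

We treat the uniform start in Section 3.1, arbitrary starts in Section 3.2, and a single step in Section 3.3.

### 3.1 Two Steps from Uniform Noise

Split $S_n$ into $N/2$ pairs by swapping the last two entries. A uniform permutation supplies a uniformly random pair, together with one bit that can be overwritten. A uniform index and one biased bit are exactly what the alias method needs. The first step writes the bit. The second reads the alias table, moves to the pair it names, and chooses a member of that pair. This gives our main result, which is proved in Appendix A.

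**Theorem 1.** *Let $p$ be any distribution over $S_n$.*

*(a) There are GPL steps $K_1,K_2$, allowing $-\infty$ scores, with $uK_1K_2=p$.*

*(b) Suppose $p$ has full support, and let $\beta=\min\{\min_\pi p(\pi),N^{-2}\}$. Then there are PL steps $K_1,K_2$ with finite scores such that $uK_1K_2=p$ and every row has spread at most $(n-1)\log(4n/\beta)$.*

Finite scores always give full support. So two PL steps reach every distribution that any positive number of finite-score GPL steps can reach. The leading term $(n-1)\log(1/\beta)$ as $\beta\to0$ cannot be reduced, even with more steps.

**Proposition 2.** *Let $0<\beta\le N^{-2}$, and let $p(\pi)=\beta$ for all $\pi\ne\mathrm{Id}$. If $qK=p$ for some distribution $q$ and some step $K$ from $\mathcal P$, then a row of $K$ has spread at least $(n-1)\log\frac1{2n\beta}$.*

### 3.2 Arbitrary Initial Distributions

The full form of the theorem of Zhang et al. (2025) allows any initial distribution. A step with all scores zero produces $u$, so one extra step is enough. In Appendix B we show that it is also necessary.

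**Theorem 3.** *For every initial distribution $q$, both parts of Theorem 1 hold with three steps. If $n\ge9$ and $q$ is a point mass, then some full-support target has positive distance from the set of outputs of two steps from $\overline{\mathcal G}$.*

### 3.3 The Error of a Single Step

For a family $\mathcal F$, define the worst-case one-step error
$$
\varepsilon_n(\mathcal F)=\sup_p\ \inf_{K\text{ from }\mathcal F}D_{\mathrm{TV}}(uK,p).
$$
This quantity does not change when $\mathcal F$ is replaced by its closure.

**Theorem 4.** *There is an absolute constant $c>0$ such that, for all $n\ge4$,*
$$
\varepsilon_n(\mathcal P)\ge\frac1{24}
\qquad\text{and}\qquad
\frac c{n^2}\le\varepsilon_n(\mathcal G)\le\frac{25}{n^2}.
$$

In particular, one step cannot replace the two steps of Theorem 1, even if we ask only for arbitrarily good approximation. The upper bound comes from rounding the weights of a short mixture.

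**Proposition 5.** *For $n\ge4$, every distribution over $S_n$ is a mixture of at most $50N/n^2$ members of $\overline{\mathcal G}$.*

The lower bound comes from a set of constant density over which no GPL distribution can spread most of its mass thinly.

**Proposition 6.** *Let $\alpha=e^{-288}$. For all large $n$, there is a set $A\subseteq S_n$ with $|A|\ge\alpha N/2$ such that*
$$
\sum_{\pi\in A}\min\{\mu(\pi),n^{-2}\}\le\frac12\qquad\text{for every }\mu\in\overline{\mathcal G}.
$$

We take $A$ at random. Discretizing the scores gives $e^{O(n^2\log n)}$ candidates for $\mu$, which is too many for a union bound at this scale. We show that, once the sampling noise is fixed, the high-probability part of a sample of size $n^2$ takes only $e^{O(n^2)}$ values as the scores vary. The two propositions are proved in Appendices C and D, and Theorem 4 in Appendix E.

## 4 Conclusion

We have determined how many reverse steps a diffusion model on $S_n$ needs to represent every distribution: two from uniform noise for $n\ge4$, and three from a worst-case start for $n\ge9$. With two or more steps from uniform noise, PL and GPL with finite scores represent the same distributions. With one step, their worst-case errors differ by a factor of order $n^2$. It would be interesting to obtain equally sharp results for inverse riffle shuffles, and for scores computed by networks of polynomial size.

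## Appendix A. The Two-Step Construction

We need two lemmas. The first is a version of the alias method that is stable under perturbation. Write $e_v$ for the standard basis vectors.

**Lemma 7.** *Let $r\in\mathbb R_{\ge0}^M$ have sum $M$, and let $\eta=\min\{\min_v r_v,\frac1{4M}\}$. There are $a_b,c_b\in[M]$ and $t_b\in[\eta,1-\eta]$, for $b\in[M]$, such that*
$$
r=\sum_{b=1}^M\big(t_be_{a_b}+(1-t_b)e_{c_b}\big).\tag{1}
$$
*Moreover, for every $r'\in\mathbb R^M$ with sum $M$, Eq. (1) holds for $r'$ with the same $a_b,c_b$ and with real numbers $t_b(r')$. These depend affinely on $r'$ and satisfy $|t_b(r')-t_b|\le\frac12\|r'-r\|_1$.*

*Proof.* We prove the first claim by induction on $M$, with the extra property that the multigraph on $[M]$ with edges $\{a_b,c_b\}$ is connected.

Suppose first that $\min r\ge1-\frac1{4M}$, which includes the case $M=1$. Put $a_b=b$, $c_b=b+1$ cyclically, and $t_b=\frac12+\sum_{v\le b}(r_v-1)$. The negative terms $r_v-1$ have total size at most $\frac14$, and hence so do the positive terms. Thus $t_b\in[\frac14,\frac34]$. With $t_0=t_M=\frac12$, vertex $b$ receives $t_b+1-t_{b-1}=r_b$. The graph is a cycle.

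Otherwise, let $a$ minimize and $c$ maximize $r$. Then $r_a\in[\eta,1-\eta]$ and $r_c>1$. Create the edge $(a,c)$ with $t=r_a$, delete coordinate $a$, and replace $r_c$ by $r_c-1+r_a\ge r_a$. The new vector has $M-1$ entries and sum $M-1$, and its value of $\eta$ is no smaller. The induction hypothesis applies to it, and the new edge attaches $a$ to its connected graph.

For the second claim, fix a spanning tree and leave $t_b$ unchanged off the tree. For a tree edge $b$, let $V_b$ be the component containing $a_b$ after $b$ is removed from the tree. Put
$$
t_b(r')=t_b+\sum_{v\in V_b}(r'_v-r_v).
$$
The vectors $e_{a_b}-e_{c_b}$ of the tree edges form a basis of the zero-sum vectors, and summing over $V_b$ extracts the coefficient of edge $b$. So Eq. (1) holds for $r'$. The bound follows because $r'-r$ sums to zero. ∎

Now let $M=N/2$. Write the pairs as $B_b=\{\sigma_b,\sigma_b'\}$ for $b\in[M]$, where $\sigma_b'$ is $\sigma_b$ with its last two entries swapped. For $t\in[0,1]$, let
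$$
H_b(t)=t\,\delta_{\sigma_b}+(1-t)\,\delta_{\sigma_b'}.
$$
The first sentence of the next lemma is due to Zhang et al. (2025).

**Lemma 8.** *Each $H_b(t)$ is a GPL distribution if $-\infty$ scores are allowed. For $0<t<1$ and $L>1$, let $H_b^L(t)$ be the PL distribution that gives the items $\sigma_b(1),\dots,\sigma_b(n)$ the weights $L^{n-2},\dots,L^2,L,t,1-t$. Then*
$$
D_{\mathrm{TV}}\big(H^L_b(t),H_b(t)\big)\le\frac{n-2}{L-1}.
$$

*Proof.* For the first claim, let row $i\le n-2$ give positive weight only to $\sigma_b(i)$. Let row $n-1$ give weights $t$ and $1-t$ to $\sigma_b(n-1)$ and $\sigma_b(n)$, and let row $n$ be constant.

For the second claim, suppose the stages before $i\le n-2$ have followed $\sigma_b$. Then $\sigma_b(i)$ has weight $L^{n-1-i}$, and the other unused items have total weight $1+L+\dots+L^{n-2-i}$. So stage $i$ deviates with probability at most $1/(L-1)$. Conditioned on no deviation in the first $n-2$ stages, the law is $H_b(t)$. ∎

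We illustrate the construction on the $S_3$ example of Zhang et al. (2025), where $p(123)=\frac14$, $p(132)=\frac12$ and $p(231)=\frac14$. The first step redistributes the mass $\frac13$ of the pair $\{312,321\}$, giving $\frac14$ to $312$ and $\frac1{12}$ to $321$. The second step sends $312$ to $231$. It sends every other state to $123$ or $132$, with probabilities $\frac13$ and $\frac23$. The output is $p$.

*Proof of Theorem 1.* (a) Put $r_v=Mp(B_v)$ and $y_v=p(\sigma_v)/p(B_v)$, with $y_v=\frac12$ if $p(B_v)=0$. Apply Lemma 7 to $r$, and define
$$
\begin{gathered}
K_1(\sigma_b,\cdot)=K_1(\sigma_b',\cdot)=H_b(t_b),\\
K_2(\sigma_b,\cdot)=H_{a_b}(y_{a_b}),\qquad K_2(\sigma_b',\cdot)=H_{c_b}(y_{c_b}).
\end{gathered}\tag{2}
$$
These are GPL steps by Lemma 8. By Eq. (1),
$$
uK_1K_2=\frac1M\sum_b\big(t_bH_{a_b}(y_{a_b})+(1-t_b)H_{c_b}(y_{c_b})\big)=\sum_vp(B_v)H_v(y_v)=p .
$$

(b) We have $\min r\ge2M\beta$ and $\frac1{4M}=M/N^2\ge M\beta$, so $\eta\ge M\beta$. Consider the compact convex set
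$$
\mathcal B=\Big\{p'\in\mathbb R^{S_n}:\ \sum_\pi p'(\pi)=1,\ \|p'-p\|_1\le\beta\Big\}.
$$
Every $p'\in\mathcal B$ has all entries at least $\beta/2$. Define $r'$ and $y'$ from $p'$ as in (a). Since $\frac12\|r'-r\|_1\le M\beta/2$, all the numbers $t_b(r')$ and $y_v'$ lie in $[\beta/2,1-\beta/2]$. With these numbers and the original $a_b,c_b$, the steps in Eq. (2) output $p'$.

Replace every $H$ in these steps by $H^L$ with $L=4n/\beta$, and call the new output $\Phi(p')$. The map $\Phi$ is continuous on $\mathcal B$. By Lemma 8, each row changes by at most $\beta/4$ in total variation. There are two steps, so $\|\Phi(p')-p'\|_1\le\beta$.

Hence $p'\mapsto p+p'-\Phi(p')$ maps $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point $p^*$, and then $\Phi(p^*)=p$. All weights lie in $[\beta/2,L^{n-2}]$ and $2/\beta\le L$, so each spread is at most $(n-1)\log L$. ∎

*Proof of Proposition 2.* Let $\tau_i=(i\ \ i+1)$. Since $p(\mathrm{Id})\ge\frac12$, we have $\sum_ip(\tau_i)\le2(n-1)\beta\,p(\mathrm{Id})$. As $p$ is a mixture of the rows of $K$, some row $\mu$ satisfies the same linear inequality. Let $w_1,\dots,w_n$ be its weights. Then, for each $i<n$,
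$$
\frac{w_{i+1}+\sum_{j>i+1}w_j}{w_i+\sum_{j>i+1}w_j}=\frac{\mu(\tau_i)}{\mu(\mathrm{Id})}\le2(n-1)\beta<1 .
$$
Removing the common sum cannot increase a ratio that is less than one. So $w_{i+1}/w_i\le2n\beta$. Multiplying over $i$ proves the claim. ∎

## Appendix B. Results on Arbitrary Initial Distributions

We first prove two properties of GPL that are also used later. Call $i$ a *skip* of $\pi$ if $\pi(i)>i$ and $\pi^{-1}(i)>i$. Equivalently, item $i$ is unused at stage $i$, and a larger item is picked. Let $Z$ be the set of permutations with exactly one skip.

**Lemma 9.** *The set $Z$ is closed under inversion, $\mathrm{Id}\notin Z$, and $|Z|+1\le3^n/4$. Every $\mu\in\overline{\mathcal G}$ satisfies*
$$
\mu(Z)\ge\mu(\mathrm{Id})\big(1-\mu(\mathrm{Id})\big).
$$

*Proof.* A skip is an element of a nontrivial cycle that is smaller than both of its neighbours. This notion is invariant under inversion, and every nontrivial cycle has a skip. So a member of $Z$ has one nontrivial cycle, which rises from its minimum to its maximum and then falls. Therefore
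$$
|Z|=\sum_{l\ge2}\binom nl2^{l-2}=\frac{3^n-1-2n}4 .
$$

For the last claim, we may assume $\mu\in\mathcal G$ by continuity. Put $z_i=w_{ii}/\sum_{j\ge i}w_{ij}$, so that $\mu(\mathrm{Id})=\prod_iz_i$. Condition on any outcome of the first $i-1$ stages. If item $i$ is used, then $i$ is not a skip. Otherwise, let $W$ be the total weight in row $i$ of the unused items larger than $i$. A skip at $i$ then has probability at most $W/(w_{ii}+W)\le1-z_i$.

A first skip occurs with probability $1-\mu(\mathrm{Id})$. Given the history up to that skip, there is no further skip with probability at least $\prod_iz_i$. ∎

**Lemma 10.** *For $0<\delta<1$, there is a subset of $\mathcal G$ of size at most $\big(n!\,\lceil n^3/\delta\rceil^{n-1}\big)^{n-1}$ that contains a point within total variation distance $\delta$ of each member of $\overline{\mathcal G}$.*

*Proof.* It suffices to cover $\mathcal G$. Row $n$ does not affect the distribution. Up to scaling, each other row is specified by a decreasing order of its weights and the $n-1$ consecutive ratios, which lie in $(0,1]$. Round each ratio up to a multiple of $1/k$, where $k=\lceil n^3/\delta\rceil$. This gives the stated number of distributions.

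Fix a row and a set of unused items, and scale the weights so that the first of these items in the order has weight one. Each other weight is a product of fewer than $n$ ratios, so rounding changes it by at most $n/k$. The total weight is at least one. Hence the law of the choice changes by at most $n^2/k$ in total variation. Coupling the stages one at a time gives a total error of at most $n^3/k\le\delta$. ∎

*Proof of Theorem 3.* For the upper bound, take a first step with all scores zero and apply Theorem 1.

For the lower bound, greedily choose $C\subseteq S_n$ such that $\sigma^{-1}\circ\pi\notin Z$ for all $\sigma,\pi\in C$. By Lemma 9 we can achieve
$$
|C|\ge\frac{4\,n!}{3^n}>(n-1)^2+1 .
$$
The last inequality holds at $n=9$, where its sides are about $73.7$ and $65$. Each further increment of $n$ multiplies its left side by more than three and its right side by less than two.

Any $\mu\in\overline{\mathcal G}$ supported on $C$ is a point mass. Indeed, choose $\sigma$ with $\mu(\sigma)>0$. Since $\mu(\sigma Z)=0$, Lemma 9 applied after relabeling by $\sigma^{-1}$ gives $\mu(\sigma)=1$.

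Now suppose that $q$ is a point mass and $qK_1K_2$ is supported on $C$. Then $\mu=qK_1$ lies in $\overline{\mathcal G}$, and each row $K_2(x,\cdot)$ with $\mu(x)>0$ is a point mass in $C$. So the output is the image of $\mu$ under one of the finitely many maps $S_n\to C$. By Lemma 10, all such outputs are covered by $O_n(\delta^{-(n-1)^2})$ balls of radius $\delta$. The distributions on $C$ form a simplex of dimension $|C|-1>(n-1)^2$. Comparing volumes as $\delta\to0$ shows that one of them is not an output.

The set of two-step outputs is compact. Its complement is therefore nonempty and relatively open, and it contains a distribution with full support. ∎

## Appendix C. Short Mixtures of GPL Distributions

Let $h=\lfloor n/2\rfloor$. For $\tau\in S_n$, define
$$
\Sigma_\tau=\{\tau\circ(k\ n)\circ(j\ n):1\le k\le h<j\le n\},
$$
where $(n\ n)=\mathrm{Id}$. We show that GPL can realize any distribution on these roughly $n^2/4$ permutations. We then cover $S_n$ by such sets.

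**Lemma 11.** *Every distribution supported on $\Sigma_\tau$ lies in $\overline{\mathcal G}$.*

*Proof.* By relabeling, assume $\tau=\mathrm{Id}$. The permutation $(k\ n)\circ(j\ n)$ has item $n$ at position $k$ and item $k$ at position $j$. It has item $i$ at every other position $i<n$. By closure, it suffices to realize a random pair $(\mathsf k,\mathsf j)$ whose law has full support.

Let row $n$ have all weights one. In the other rows, put $w_{ii}=1$, $w_{hn}=\Lambda$, and
$$
w_{in}=\frac{\Pr(\mathsf k=i)}{\Pr(\mathsf k>i)}\quad(i<h),\qquad
w_{ik}=\frac{\Pr(\mathsf k=k,\ \mathsf j=i)}{\Pr(\mathsf k=k,\ \mathsf j>i)}\quad(k\le h<i<n).
$$
All remaining weights are zero. Let $\Lambda\to\infty$.

At stage $i\le h$, if item $n$ is unused, it is picked with limiting probability $\Pr(\mathsf k=i\mid\mathsf k\ge i)$. In all other cases item $i$ is picked. So the position $k$ of item $n$ has the law of $\mathsf k$, and after stage $h$ the only unused item in $[h]$ is $k$.

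At stage $h<i<n$, if item $k$ is unused, it is picked with probability $\Pr(\mathsf j=i\mid\mathsf k=k,\ \mathsf j\ge i)$. In all other cases item $i$ is picked. So the position of item $k$ has the required conditional law. ∎

We use the following result (Pikhurko, 2025, Theorem 1.1). *For all integers $n>r\ge1$, there is a family $\mathcal T$ of at most $\frac{6.239}{r+1}\binom nr$ subsets of $[n]$ of size $r$ such that every subset of size $r+1$ contains a member of $\mathcal T$.*

*Proof of Proposition 5.* Take such a family with $r=n-1-h$. Let $\Gamma$ be the set of $\tau\in S_n$ such that

1. $\{\tau(h+1),\dots,\tau(n-1)\}\in\mathcal T$, and
2. $\tau(n)$ is one of the two smallest elements of $\{\tau(1),\dots,\tau(h),\tau(n)\}$.

For uniform $\tau$, these events are independent. Since $(r+1)(h+1)\ge n^2/4$,
$$
\frac{|\Gamma|}N\le\frac{6.239}{r+1}\cdot\frac2{h+1}\le\frac{50}{n^2}.
$$

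Given $\pi\in S_n$, choose $j>h$ such that $\{\pi(h+1),\dots,\pi(n)\}\setminus\{\pi(j)\}\in\mathcal T$. Choose $k\le h$ minimizing $\pi(k)$, and let $\tau=\pi\circ(j\ n)\circ(k\ n)$. Condition 1 holds by the choice of $j$. Condition 2 holds because $\tau(n)=\pi(k)$, and the set in that condition is $\{\pi(1),\dots,\pi(h),\pi(j)\}$. So $\tau\in\Gamma$ and $\pi\in\Sigma_\tau$.

Thus $S_n$ can be partitioned into at most $|\Gamma|$ parts, each contained in some $\Sigma_\tau$. Any distribution is the mixture of its conditional laws on the parts of positive mass, and Lemma 11 applies to each of them. ∎

## Appendix D. A Dense Set That GPL Cannot Fit

We prove Proposition 6 through three lemmas. The first bounds a GPL probability by a product over the unused items, and also by a product over the used items.

**Lemma 12.** *For every $\mu\in\mathcal G$, there are vectors $\mathbf 1=\kappa^0\ge\kappa^1\ge\dots\ge\kappa^n\ge\mathbf 0$ in $\mathbb R^n$, ordered coordinatewise, such that for all $\pi\in S_n$ and $0\le i\le n$,*
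$$
\mu(\pi)\le\prod_{l>i}\kappa^i_{\pi(l)}
\qquad\text{and}\qquad
\mu(\pi)\le\prod_{l\le i}\big(1-\kappa^i_{\pi(l)}\big).
$$

*Proof.* Given $\kappa=\kappa^{i-1}$ and the weights $w_j=w_{ij}$ of row $i$, define $\kappa'=\kappa^i$ by
$$
\kappa_j'=\kappa_j-\int_0^{\kappa_j}\frac{w_j}{W(\theta)}\,d\theta,
\qquad W(\theta)=\sum_{l:\,\kappa_l>\theta}w_l .
$$
Then $0\le\kappa'_j\le\kappa_j$. Let $[n]=U\sqcup R$ be any partition into used and unused items, let $k\in R$, and put $P=w_k/\sum_{j\in R}w_j$. We claim that
$$
\prod_{j\in R\setminus\{k\}}\kappa_j'\ge P\prod_{j\in R}\kappa_j,\tag{3}
$$
$$
\prod_{j\in U\cup\{k\}}(1-\kappa_j')\ge P\prod_{j\in U}(1-\kappa_j).\tag{4}
$$
By induction on $i$, these imply that both products in the lemma are at least the probability of the prefix $\pi(1),\dots,\pi(i)$. That probability is at least $\mu(\pi)$. In proving each of (3) and (4), we may assume that its right side is positive.

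*Proof of (3).* Relabel so that $R=[r]$ and $\kappa_1\ge\dots\ge\kappa_r>0$. Let $W_l=w_1+\dots+w_l$.

For $k<l\le r$ and $\theta<\kappa_l$, we have $W(\theta)\ge W_l$. Hence $\kappa_l'/\kappa_l\ge W_{l-1}/W_l$.

For $l\le k$, define
$$
d_l=\int_0^{\kappa_l}\frac{w_l}{\sum_{j\le k:\,\kappa_j>\theta}w_j}\,d\theta,
\qquad D_l=d_l+\dots+d_k .
$$
Then $\kappa_l'\ge\kappa_l-d_l$ and $D_k=\kappa_kw_k/W_k$. The integrands in $D_l$, each extended by zero beyond its range, sum to at most one and vanish for $\theta\ge\kappa_l$. So $D_l\le\kappa_l\le1$. For $l<k$, this gives $\kappa_l'/\kappa_l\ge1-d_l/D_l=D_{l+1}/D_l$.

Both products telescope, and we obtain
$$
\prod_{l\in R\setminus\{k\}}\frac{\kappa_l'}{\kappa_l}\ge\frac{D_k}{D_1}\cdot\frac{W_k}{W_r}\ge\kappa_k\frac{w_k}{W_r}=\kappa_kP .
$$

*Proof of (4).* Let $E_1,\dots,E_n$ be independent exponential variables with rates $w_1,\dots,w_n$. With the convention $\max\emptyset=0$, put
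$$
G_j=\max\{\kappa_l:E_l<E_j\},\qquad Y_j=\min\{\kappa_j,G_j\}.
$$
For $0\le\theta<\kappa_j$, we have $Y_j\le\theta$ exactly when $E_j$ is the smallest of the $E_l$ with $\kappa_l>\theta$. This has probability $w_j/W(\theta)$. Hence $\mathbb EY_j=\kappa_j'$.

Let $T=\min_{j\in R}E_j$, $V=\{j\in U:E_j<T\}$ and $G=\max_{j\in V}\kappa_j$. Go through $V$ in increasing order of $E_j$, each time applying
$$
(1-Y_j)\big(1-\max\{\kappa_j,G_j\}\big)=(1-\kappa_j)(1-G_j).
$$
This gives $(1-G)\prod_{j\in V}(1-Y_j)=\prod_{j\in V}(1-\kappa_j)$. Since $Y_j\le\kappa_j$ for all $j$, almost surely
$$
(1-G)\prod_{j\in U}(1-Y_j)\ge\prod_{j\in U}(1-\kappa_j).
$$
Take logarithms and expectations, and apply Jensen's inequality to each factor. We get
$$
\mathbb E[1-G]\prod_{j\in U}(1-\kappa_j')\ge\prod_{j\in U}(1-\kappa_j).
$$
Finally, the event $\{E_k=T\}$ has probability $P$. It is independent of $(T,(E_j)_{j\in U})$, and hence of $G$. On this event $Y_k\le G_k=G$. Therefore $1-\kappa_k'=\mathbb E[1-Y_k]\ge P\,\mathbb E[1-G]$, which proves (4). ∎

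Call $\pi$ *heavy* for $\mu$ if $\mu(\pi)\ge n^{-3}$. The *count matrix* of a tuple $(\pi_a)_{a\in I}$ has entries $C_{ij}=|\{a\in I:\pi_a(i)=j\}|$.

**Lemma 13.** *For large $n$, at most $e^{16n^2}$ matrices arise as the count matrix of a tuple of at most $n^2$ permutations that are all heavy for a common $\mu\in\mathcal G$. Here $\mu$ may depend on the tuple.*

*Proof.* Fix $\mu$ with at least one heavy permutation. Take the vectors of Lemma 12, and let $\theta=n^{-1/2}<\frac12$. At time $i\in\{0,\dots,n\}$, call item $j$ *early* if $\kappa_j^i>1-\theta$, *late* if $\kappa^i_j<\theta$, and *middle* otherwise. By monotonicity, there are integers $1\le a_j\le b_j\le n+1$ such that $j$ is early exactly for $i<a_j$ and late exactly for $i\ge b_j$.

Let $\pi$ be heavy, and call $\pi(1),\dots,\pi(i)$ the items used at time $i$. Since $n^{-3}=\theta^6$, Lemma 12 shows that at each time at most six used items are early and at most six unused items are late. At time zero there are none of either kind. Item $j$ is used and early at $(a_j-\pi^{-1}(j))_+$ times, and it is unused and late at $(\pi^{-1}(j)-b_j)_+$ times. Summing over the times gives
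$$
\sum_j\operatorname{dist}\big(\pi^{-1}(j),[a_j,b_j]\big)\le12n.\tag{5}
$$
If $k$ items are middle at some time, multiplying the two bounds of Lemma 12 gives $n^{-6}\le(1-\theta)^k$. So $k\le6\sqrt n\log n$, and
$$
\sum_j(b_j-a_j)\le6n^{3/2}\log n.\tag{6}
$$

We now count the matrices. There are at most $(n+1)^{2n}$ choices of the intervals. Fix one satisfying (6), and put $\ell_{ij}=\operatorname{dist}(i,[a_j,b_j])$. At most $n+6n^{3/2}\log n$ cells have $\ell_{ij}=0$, and each takes at most $n^2+1$ values. Together, the intervals and these cells contribute a factor $e^{o(n^2)}$.

For each $\ell\ge1$, at most $2n$ cells have $\ell_{ij}=\ell$. By (5), $\sum_{i,j}\ell_{ij}C_{ij}\le12n^3$. So every admissible filling of these cells has $\exp\big(12n^2-\sum\ell_{ij}C_{ij}/n\big)\ge1$. Summing this quantity over all nonnegative integer fillings bounds the number of admissible ones by
$$
e^{12n^2}\prod_{\ell\ge1}\big(1-e^{-\ell/n}\big)^{-2n}\le\exp\Big(12n^2+\frac{\pi^2}{3}n^2\Big).
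$$
Here we used $\sum_{\ell\ge1}-\log(1-e^{-\ell/n})\le n\int_0^\infty-\log(1-e^{-y})\,dy=n\pi^2/6$. Since $12+\pi^2/3<16$, the lemma follows. ∎

We next couple samples from all GPL distributions. Let $m=n^2$, and let $g=(g_{aij})$ be independent standard Gumbel variables, for $a\in[m]$ and $i,j\in[n]$. For finite scores $s$, define $\pi_a^s$ stage by stage: $\pi^s_a(i)$ is the unused item $j$ that maximizes $s_{ij}+g_{aij}$, with ties broken by index. For each fixed $s$, the Gumbel-max identity shows that $\pi_1^s,\dots,\pi_m^s$ are independent samples from $\mu_s$. Almost surely, the entries of $g$ are linearly independent over $\mathbb Q$. We call such a $g$ *generic*.

**Lemma 14.** *Let $g$ be generic and $I\subseteq[m]$. If $(\pi^s_a)_{a\in I}$ and $(\pi^{s'}_a)_{a\in I}$ have the same count matrix, then they are equal.*

*Proof.* Suppose not, and let $i$ be the first position at which they differ for some $a\in I$. Put $j_a=\pi_a^s(i)$ and $j_a'=\pi^{s'}_a(i)$. For each $a$, both items are chosen from the same unused set. Hence
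$$
\sum_{a\in I}(s_{ij_a}+g_{aij_a})\ge\sum_{a\in I}(s_{ij_a'}+g_{aij_a'}).
$$
The score terms cancel because the count matrices agree. The same argument with $s'$ gives the reverse inequality. So $\sum_a(g_{aij_a}-g_{aij_a'})=0$, which contradicts genericity. ∎

*Proof of Proposition 6.* Include each permutation in $A$ independently with probability $\alpha$, and independently of $g$. By Chebyshev's inequality, $|A|\ge\alpha N/2$ with probability $1-o(1)$. By continuity, it suffices to treat $\mu\in\mathcal G$. The sum in the proposition is at most $F_1(\mu)+F_2(\mu)$, where
$$
F_1(\mu)=\sum_{\pi\in A}\min\{\mu(\pi),n^{-3}\},\qquad
F_2(\mu)=\sum_{\pi\in A\text{ heavy for }\mu}\min\{\mu(\pi),n^{-2}\}.
$$
We show that, with probability $1-o(1)$, both are at most $\frac14$ for all $\mu$.

*The sum $F_1$.* For fixed $\mu$, we have $\mathbb EF_1(\mu)\le\alpha\le\frac1{16}$ and $\sum_\pi\min\{\mu(\pi),n^{-3}\}^2\le n^{-3}$. Hoeffding's inequality gives $\Pr(F_1(\mu)>\frac18)\le e^{-n^3/128}$. The set in Lemma 10 with $\delta=\frac18$ has $e^{O(n^2\log n)}$ points. So with probability $1-o(1)$, we have $F_1\le\frac18$ on all of them. Since $|F_1(\mu)-F_1(\mu')|\le D_{\mathrm{TV}}(\mu,\mu')$, it follows that $F_1\le\frac14$ everywhere.

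*The sum $F_2$.* Call $A$ *bad* if $F_2(\mu_s)>\frac14$ for some $s$, and fix one such $s=s(A)$ for each bad set. For bad $A$, let $X$ be the number of distinct permutations among $\pi_1^{s},\dots,\pi_m^{s}$ that lie in $A$ and are heavy for $\mu_s$. Put $X=0$ if $A$ is not bad.

A permutation $\pi$ appears in the sample with probability at least $1-e^{-m\mu_s(\pi)}\ge\frac12\min\{m\mu_s(\pi),1\}$. So for each bad $A$, we have $\mathbb E[X\mid A]>m/8$. Since $X\le m$,
$$
\Pr(X\ge m/16)\ge\tfrac1{16}\Pr(A\text{ is bad}).\tag{7}
$$

Now condition on a generic $g$ instead. Consider all sets $\{\pi_a^s:a\in I\}$ whose members are heavy for $\mu_s$, as both $s$ and $I\subseteq[m]$ vary. By Lemma 14, such a set is determined by $I$ and a count matrix. By Lemma 13, there are at most $2^me^{16m}\le e^{17m}$ such sets, and this collection does not depend on $A$. If $X\ge m/16$, then $A$ contains one of them of size at least $m/16$. Hence
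$$
\Pr(X\ge m/16\mid g)\le e^{17m}\alpha^{m/16}=e^{-m}.
$$
Together with (7), this gives $\Pr(A\text{ is bad})\le16e^{-m}=o(1)$. ∎

## Appendix E. The One-Step Error of PL and GPL

For PL we need one more lemma. The sign identity in its proof is classical, going back to the Pfaffian formulas of Schur and de Bruijn. We include a short derivation.

**Lemma 15.** *Every $\mu\in\overline{\mathcal P}$ gives the odd permutations mass at least $\frac12(1-\max_\pi\mu(\pi))$.*

*Proof.* It suffices to show $|\mathbb E_\mu\operatorname{sgn}|\le\max_\pi\mu(\pi)$. By continuity and relabeling, assume $w_1>\dots>w_n>0$. We claim that
$$
\mathbb E_\mu\operatorname{sgn}=\prod_{i<j}\frac{w_i-w_j}{w_i+w_j}.
$$
This is trivial for one item. In general, condition on the first item $i$, which contributes the sign $(-1)^{i-1}$. By induction, the claim reduces to
$$
\sum_iw_i\prod_{j\ne i}\frac{w_i+w_j}{w_i-w_j}=\sum_iw_i .
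$$
This holds because the residues of $\prod_j\frac{z+w_j}{z-w_j}$ at its poles sum to its coefficient of $1/z$ at infinity. Therefore
$$
0\le\mathbb E_\mu\operatorname{sgn}\le\prod_i\prod_{j>i}\frac1{1+w_j/w_i}\le\prod_i\frac1{1+\sum_{j>i}w_j/w_i}=\mu(\mathrm{Id}).\qquad∎
$$

*Proof of Theorem 4.* Write the output of one step as $\nu=\frac1N\sum_x\mu_x$, where $\mu_x$ are the rows. In each lower bound, let $\varepsilon=D_{\mathrm{TV}}(\nu,p)$ for the target $p$ specified there.

**Lower bound for PL.** Since $4$ divides $N$, we can give half of the even permutations mass $\frac3{2N}$ and the other half mass $\frac5{2N}$. Call this target $p$. Replace each $\mu_x$ by a point mass at one of its modes, and call the resulting mixture $\nu'$. The odd permutations have $\nu$-mass at most $\varepsilon$, so Lemma 15 gives $D_{\mathrm{TV}}(\nu,\nu')\le2\varepsilon$. All masses of $\nu'$ are multiples of $1/N$, so
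$$
D_{\mathrm{TV}}(\nu',p)\ge\frac12\cdot\frac N2\cdot\frac1{2N}=\frac18 .
$$
Thus $3\varepsilon\ge\frac18$.

**Upper bound for GPL.** By Proposition 5, any target is a mixture $\sum_b\lambda_b\mu^{(b)}$ of at most $50N/n^2$ members of $\overline{\mathcal G}$. Round each $N\lambda_b$ up or down to an integer $N_b$ so that $\sum_bN_b=N$. Use $\mu^{(b)}$ in $N_b$ rows. The error is at most $\frac12\sum_b|\lambda_b-N_b/N|\le25/n^2$.

**Lower bound for GPL and large $n$.** Remove $Z\cup\{\mathrm{Id}\}$ from the set of Proposition 6, and call the result $A$. By Lemma 9, $|A|\ge\alpha N/4$ for large $n$. Put
$$
F(\mu)=\sum_{\pi\in A}\min\{\mu(\pi),n^{-2}\}.
$$
We claim that $F(\mu)\le\frac34(1-\mu(\mathrm{Id}))$ on $\overline{\mathcal G}$. If $\mu(\mathrm{Id})<\frac14$, this follows from $F(\mu)\le\frac12$. Otherwise, Lemma 9 gives
$$
F(\mu)\le1-\mu(\mathrm{Id})-\mu(Z)\le(1-\mu(\mathrm{Id}))^2\le\tfrac34(1-\mu(\mathrm{Id})).
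$$

Let $p$ give mass $1/(n^2N)$ to each element of $A$ and the remaining mass to $\mathrm{Id}$. Put $\rho=p(A)\ge\alpha/(4n^2)$. Since $y\mapsto\min\{y,n^{-2}\}$ is subadditive on $[0,\infty)$,
$$
\rho-\varepsilon\le\sum_{\pi\in A}\min\{\nu(\pi),p(\pi)\}\le\frac1N\sum_xF(\mu_x)\le\frac34\big(1-\nu(\mathrm{Id})\big)\le\frac34(\rho+\varepsilon).
$$
Hence $\varepsilon\ge\rho/7\ge\alpha/(28n^2)$.

**Lower bound for GPL and the remaining $n\ge4$.** Only finitely many values of $n$ remain, so it suffices to show $\varepsilon_n(\mathcal G)>0$. Let $p$ give mass $\frac1{2N}$ to $\mathrm{Id}$ and the rest to $(1\ 2)(3\ 4)$. The latter has two skips, so $p(Z)=0$. With $a_x=\mu_x(\mathrm{Id})$, Lemma 9 gives
$$
\sum_x\min\{a_x,1-a_x\}\le2\sum_xa_x(1-a_x)\le2N\nu(Z)\le2N\varepsilon .
$$
So $\sum_xa_x=N\nu(\mathrm{Id})$ is within $2N\varepsilon$ of an integer. It is also within $N\varepsilon$ of $\frac12$. Therefore $\varepsilon\ge\frac1{6N}$. ∎

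## Appendix F. Limitations

Like the theorem they improve, our results concern representation with unrestricted state-dependent scores. They give no bound on network size, although the lower bounds apply to every architecture. The intermediate distribution in our construction need not be a marginal of the riffle-shuffle process, so we make no claim that the variational bound is tight. We have not optimized the constant $c$ in Theorem 4, and the value given by the proof is very small. We also leave open whether three steps are necessary in Theorem 3 for $4\le n\le8$.
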